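# The cluster-replica-mean-field equations for intensity-based neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baccelli and Taillefumier reduced the stationary dynamics of two linear Galves–Löcherbach neurons with independent Poisson inputs to a system of Fredholm equations. We extend their result to excitatory clusters of any finite size, assuming finite relaxation times and positive base rates. Our contributions concern a single cluster and networks of clusters. (i) The stationary moment-generating function of a cluster is determined by a system of boundary equations. This system has exactly one normalized solution among absolutely summable power series, and iteration finds it at an explicit geometric rate. For pairs, uniqueness and convergence hold among all bounded functions, which justifies the numerical scheme of Baccelli and Taillefumier. (ii) The replica-mean-field consistency equations have a solution for every partition of a network into clusters. The solution is unique for networks close to those made of homogeneous clusters with shared inputs. It is not unique in general: a network made of singletons and two clusters of 27 neurons has at least three solutions. Uniqueness for arbitrary heterogeneous pairs remains open.

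## 1. Introduction

This work concerns neural models in which spikes form point processes, with stochastic intensities that jump upon input, relax between inputs, and reset upon spiking [7]. Even when the intensities depend linearly on the inputs, the reset prevents the moment equations from closing. Stationary rates are therefore hard to obtain for circuits of finite size, which are the circuits where correlations matter.

### 1.1. Background

The replica-mean-field (RMF) approach of Baccelli and Taillefumier [3, 4] splits a linear Galves–Löcherbach (LGL) network into constituents. Each constituent keeps its exact internal dynamics and receives independent Poisson inputs, whose rates are determined self-consistently. The constituents are single neurons in [3], and single neurons or pairs in [4].

The main result of [4], its Lemma 3.4, reduces the partial differential equation (PDE) for the moment-generating function (MGF) of a pair to two Fredholm equations. It has three limitations. It does not cover three or more neurons. Uniqueness is deduced from ergodicity, and so concerns only transforms of positive measures. Finally, the convergence of the iterative scheme used to solve the equations is observed but not proved. At the network level, [4] infers existence of consistent rates from the Poisson Hypothesis and leaves their uniqueness open.

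### 1.2. Aim and contributions

We remove these three limitations and then study the consistency equations. Throughout, weights are nonnegative, base rates are positive, and relaxation times are finite.

*(i) A cluster with Poisson inputs.* Our main result, Theorem 3.2, gives a boundary system for any number of neurons and any weights. It is uniquely solvable among absolutely summable power series, and its iterates converge geometrically. Theorem 3.3 extends both statements to bounded functions in the case of pairs. Proposition 4.2 computes the rates from finite linear systems, with an error smaller than any exponential in the truncation level.

*(ii) Networks of clusters.* Proposition 5.1 proves existence of consistent rates without the Poisson Hypothesis. Theorem 5.2 proves uniqueness for homogeneous clusters of any size whose members share their inputs, and for all nearby networks. Theorem 5.3 shows that uniqueness can fail with clusters of 27 neurons. It also shows that, with clusters of unbounded size, feedforward RMF networks approximate every positive continuous function on a compact set of positive input rates.

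We do not settle uniqueness for general heterogeneous pairs, and we do not study the convergence of finite-replica systems.

### 1.3. Methodology

We replace each intensity by a Poisson number of tokens with exponential clocks. This gives a Markov chain on a countable set with exactly the same spike trains. In the corresponding basis of monomials, the boundary operator is a stochastic matrix. A spike erases all the tokens of a neuron, however many there are, so this matrix satisfies a Doeblin condition.

The dependence on the input rates is read from the Poisson equation of the chain. In a homogeneous cluster, exchanging two consecutive spikes only permutes the state, and this yields monotonicity. In a heterogeneous cluster, an input can synchronize several spikes so that one downstream reset absorbs them all. Such an input acts as an inhibitor.

### 1.4. Structure

Section 2 introduces the cluster-PDE and the token chain, and Section 3 solves the PDE. Section 4 studies the transfer function of a cluster, and Section 5 the consistency equations. The appendices justify the token representation and identify our pair kernels with those of [4].

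### 1.5. Related work

Constituents of higher order were proposed in [3]. The Poisson Hypothesis was proved over finite time horizons in discrete time [2] and for first-order models without relaxation [5]; see also [1, 12] for extensions of the RMF framework. Yu and Taillefumier [16] found multiple RMF solutions numerically, in a model with exponential intensities and inhibitory synapses. Our example has neither. Perfect simulation of Hawkes systems with reset is studied in [7, 9].

The token construction combines the cluster representation of Hawkes processes [10] with the Poisson representation of master equations [8]. It is an intertwining in the sense of [13], and a related use of expiring excitations appears in [6]. We also use the perturbation identity for Markov chains [14], the propagation of inequalities by value iteration [11], and Thompson's metric [15].

## 2. The stationary regime of a neuronal cluster

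In this section, we define the dynamics (Section 2.1), write its PDE in convenient variables (Section 2.2), and introduce the token chain (Section 2.3).

### 2.1. Linear Galves–Löcherbach models

A *cluster* is a set $C=\{1,\dots,q\}$ of neurons, with parameters $0<\tau_i<\infty$, $b_i>0$ and $0\le r_i\le b_i$. It is driven by finitely many *sources* $k\notin C$, which are independent Poisson processes $N_k$ of rates $\beta_k\ge0$. The weight from a neuron or source $a$ to neuron $i$ is $\mu_{ia}\ge0$, with $\mu_{ii}=0$. The spike train $N_i$ has stochastic intensity $\lambda_i(t^-)$, where

$$d\lambda_i=\frac{b_i-\lambda_i}{\tau_i}\,dt+\sum_{a\ne i}\mu_{ia}N_a(dt)+\big(r_i-\lambda_i(t^-)\big)N_i(dt).\tag{2.1}$$

The state space is $\prod_i[r_i,\infty)$. A whole LGL network is a cluster without sources.

### 2.2. Partial differential equation for the cluster dynamics

We write the stationary MGF as

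$$L(u)=\mathbb E\,e^{u\cdot\lambda}=e^{r\cdot u}P(s),\qquad s_i=1+u_i/\tau_i,\tag{2.2}$$

and set

$$D_i=r_i+\frac{s_i}{\tau_i}\partial_{s_i},\qquad E_a(s)=\exp\Big(\sum_i\tau_i\mu_{ia}(s_i-1)\Big),$$

$$\varphi(s)=\sum_i(b_i-r_i)(1-s_i)+\sum_k\beta_k\big(1-E_k(s)\big).$$

**Definition 2.1.** The *cluster-PDE* is

$$\Big(\sum_iD_i+\varphi\Big)P=\sum_iE_i\,(D_iP)\big|_{s_i=1},\qquad s\in[0,1]^q.\tag{2.3}$$

Under (2.2), this is the pair-PDE of [4, Definition 2.2] when $q=2$. Without sources, it is the full network PDE of [4, Definition 2.1].

### 2.3. The token chain

For $n\in\mathbb N^q$, put $\ell_i(n)=r_i+n_i/\tau_i$ and $|n|=\sum_in_i$. Let $n^{[i]}$ be $n$ with its $i$th coordinate set to zero. Let $\xi^a$ have independent Poisson coordinates of means $\tau_i\mu_{ia}$, so that its generating function is $E_a$. The *token chain*, with generator $\mathcal A$, has three kinds of events:

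- $n\to n+e_i$, at rate $b_i-r_i$;
- $n\to n+\xi^k$, at rate $\beta_k$;
- $n\to n^{[i]}+\xi^i$, at rate $\ell_i(n)$. This is a spike of neuron $i$.

For an integer $\nu\ge1$, the *capped chain* replaces each $n_i$ by $\min(n_i,\nu)$ after every event. Its generator is $\mathcal A_\nu$. Put

$$B=\sum_ib_i+\sum_k\beta_k,\qquad\bar\tau=\max_i\tau_i,\qquad\theta=\frac{\min_ib_i}{B(1+B\bar\tau)}\,\min_{j\in C}E_j(0)\in(0,1).$$

The total event rate is $B+\sum_in_i/\tau_i$. Three bounds follow, with or without a cap.

(a) From $n\ne0$, the next event is a spike of a neuron holding a token with probability at least $1/(1+B\bar\tau)$.

(b) From $0$, with probability at least $b_j/(B(1+B\bar\tau))$, the next spike comes from a prescribed neuron $j$ while the other neurons hold no token.

(c) A spike of $j$ creates no token with probability $E_j(0)$.

**Lemma 2.2.** *From any state, the number of events needed to reach $0$ exceeds $qm$ with probability at most $(1-\theta^q)^m$. The chain converges in law to a unique stationary distribution $\pi$, with $\pi(0)>0$ and $\pi(z^{|n|})<\infty$ for all $z>1$. The same holds for the capped chains and their stationary laws $\pi_\nu$, with moment bounds uniform in $\nu$.*

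*Proof.* By (a) and (c), outside $0$ each event lowers the number of nonzero coordinates with probability at least $\theta$. This gives the tail bound. The mean time between events is at most $1/B$, with equality at $0$. Hence the chain does not explode and regenerates at $0$ with finite mean cycle length, which gives the claims on $\pi$ other than the moments.

Since $\ell_i(n)z^{-n_i}$ is bounded,

$$\mathcal Az^{|n|}\le(c_z-|n|/\bar\tau)\,z^{|n|}\le c_z'-z^{|n|}.$$

Capping only lowers the left side. Dynkin's formula and Fatou's lemma give $\pi(z^{|n|})\le c_z'$, and likewise for $\pi_\nu$. ∎

The next lemma is proved in Appendix A.

**Lemma 2.3.** *The dynamics (2.1) has a unique stationary law. Its MGF is (2.2) with $P(s)=\sum_n\pi(n)s^n$, and its spiking rates are $F_i=\pi(\ell_i)$.*

## 3. Analysis of the cluster-PDE

In this section, we invert the transport part of (2.3) (Section 3.1) and solve the resulting boundary system (Section 3.2). We then enlarge the function space in the case of pairs (Section 3.3).

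### 3.1. Integral representation via the method of characteristics

Let $\mathcal W$ be the algebra of power series $f=\sum_nf_ns^n$ with $\|f\|=\sum_n|f_n|<\infty$. Call $P$ *admissible* if $P$ and all the $D_iP$ belong to $\mathcal W$. Note that $D_is^n=\ell_i(n)s^n$. With $s(t)=(s_ie^{-t/\tau_i})_i$, define

$$w_t(s)=\exp\Big(-t\sum_ir_i-\int_0^t\varphi(s(t'))\,dt'\Big),\qquad\mathcal Rf(s)=\int_0^\infty w_t(s)f(s(t))\,dt.$$

The weight $w_t$ decays exponentially, because $\sum_ir_i+\varphi(0)\ge\sum_ib_i>0$.

**Lemma 3.1.** *The operators $\mathcal R$ and $D_i\mathcal R$ are bounded on $\mathcal W$. For $f\in\mathcal W$, the series $\mathcal Rf$ is the only admissible solution of $(\sum_iD_i+\varphi)P=f$.*

*Proof.* Let $T$ be the first spiking time of the token chain. Each token at neuron $i$ triggers a spike at rate $1/\tau_i$. The exponential formula for Poisson arrivals therefore gives

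$$\mathbb E_m\big[s^{n(t)};\,T>t\big]=w_t(s)\,s(t)^m.\tag{3.1}$$

Thus $\mathcal Rs^m=\sum_n\Gamma(m,n)s^n$, where $\Gamma(m,n)$ is the mean time spent at $n$ before $T$. Boundedness follows from

$$\sum_n\Gamma(m,n)\le\mathbb E_0T<\infty,\qquad\sum_{i,n}\Gamma(m,n)\ell_i(n)=1.\tag{3.2}$$

For admissible $P$, we have

$$\frac d{dt}\big[w_t(s)P(s(t))\big]=-w_t(s)\Big[\Big(\sum_iD_i+\varphi\Big)P\Big](s(t)).$$

Integrating over $t$ shows that any admissible solution equals $\mathcal Rf$. Conversely, $w_t(s)\,\mathcal Rf(s(t))=\int_t^\infty w_{t'}(s)f(s(t'))\,dt'$. Differentiating at $t=0$ shows that $\mathcal Rf$ is a solution. ∎

### 3.2. System of equations for the boundary functions

Let $\mathcal X$ be the space of $g=(g_1,\dots,g_q)$ such that $g_i\in\mathcal W$ does not depend on $s_i$, with norm $\|g\|=\sum_i\|g_i\|$. Writing $\mathbf 1=(1,\dots,1)$, define

$$\mathcal Hg=\mathcal R\Big(\sum_jE_jg_j\Big),\qquad(\mathcal Tg)_i=(D_i\mathcal Hg)\big|_{s_i=1},$$

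$$\mathcal N(g)=\mathcal Hg(\mathbf 1),\qquad\sigma(g)=\sum_ig_i(\mathbf 1).$$

**Theorem 3.2.** *For every cluster as in Section 2.1, the following hold.*

1. *The system $g=\mathcal Tg$, $\mathcal N(g)=1$ has exactly one solution $g^*$ in $\mathcal X$.*
2. *The series $P=\mathcal Hg^*$ is the only admissible solution of (2.3) with $P(\mathbf 1)=1$. The stationary MGF is given by (2.2), and $F_i=g_i^*(\mathbf 1)$.*
3. *For every $g\in\mathcal X$ and every $m\ge0$,*

$$\Big\|\mathcal T^mg-\frac{\sigma(g)}{\sigma(g^*)}\,g^*\Big\|\le2(1-\theta^q)^{\lfloor m/q\rfloor}\|g\|.\tag{3.3}$$

*Proof.* Let $P$ be the generating function of $\pi$, which is admissible by Lemma 2.2. We have

$$\mathcal As^n=-\Big(\varphi(s)+\sum_i\ell_i(n)\Big)s^n+\sum_iE_i(s)\,\ell_i(n)\,s^{n^{[i]}}.$$

Averaging under $\pi$ gives (2.3). Put $g_i^*=(D_iP)|_{s_i=1}$. Lemma 3.1 gives $P=\mathcal Hg^*$. Hence $g^*=\mathcal Tg^*$, $\mathcal N(g^*)=1$, and $g_i^*(\mathbf 1)=F_i$, which is positive by (b).

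Identify $\mathcal X$, through coefficients, with $\ell^1(S)$, where $S=\{(i,n):n_i=0\}$. The state $(i,n)$ records that neuron $i$ spikes while the other neurons hold $n$. Multiplication by $E_j$ adds the tokens created by a spike of $j$. The operator $D_i\mathcal R$ then runs the chain until the next spike and retains the event that it comes from $i$. Setting $s_i=1$ erases the tokens of $i$. By (3.2), $\mathcal Tg=g\Pi$, where $\Pi$ is the transition matrix of the chain observed at spikes. The functional $\sigma$ is the total mass.

Starting from $(i,n)$ with $n\ne0$, one step of $\Pi$ lowers the number of nonzero coordinates with probability at least $\theta$, by (a) and (c). Starting from $(i,0)$, it leads to $(1,0)$ with probability at least $\theta$, by (b) and (c). As $n$ has at most $q-1$ nonzero coordinates,

$$\Pi^q\big(x,(1,0)\big)\ge\theta^q\qquad\text{for all }x\in S.$$

Consequently $\Pi^q$ contracts signed measures of mass zero by the factor $1-\theta^q$. The measure $g-\sigma(g)g^*/\sigma(g^*)$ has mass zero and norm at most $2\|g\|$. This proves (3.3).

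By (3.3), every fixed point of $\mathcal T$ is a multiple of $g^*$, which proves the first claim. By Lemma 3.1, every admissible solution of (2.3) equals $\mathcal Hg$ for such a fixed point. Together with Lemma 2.3, this proves the second claim. ∎

### 3.3. The Fredholm system of a pair

Let $q=2$ and $\{i,j\}=\{1,2\}$, so that $g_j$ is a function of $s_i$ alone. Put $\omega_j(t,s)=w_t(s)E_j(s(t))$. Lemma 3.1 gives $D_j\mathcal Rf=f-(D_i+\varphi)\mathcal Rf$. Applying this to $f=E_ig_i$ removes all derivatives of $g$ from $\mathcal T$:

$$(\mathcal Tg)_j(s_i)=g_i(1)+\int_0^\infty[D_j\omega_j](t,s)\,g_j(s_ie^{-t/\tau_i})\,dt-\int_0^\infty[(D_i+\varphi)\omega_i](t,s)\,g_i(e^{-t/\tau_j})\,dt,\tag{3.4}$$

with the kernels evaluated at $s_j=1$. Formula (3.4) defines $\mathcal T$ on pairs of bounded Borel functions on $(0,1]$. The functionals $\mathcal N$ and $\sigma$ are also defined and bounded on that space. By Appendix B, (3.4) is the Fredholm operator of [4, Lemma 3.4], and the scheme of [4, Section 4.3] reads

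$$g^{(m+1)}=\mathcal Tg^{(m)}\big/\mathcal N(g^{(m)}).\tag{3.5}$$

**Theorem 3.3.** *Let $q=2$. There is a constant $c$, depending on the parameters, such that every bounded Borel $g$ satisfies*

$$\Big\|\mathcal T^mg-\frac{\sigma(g)}{\sigma(g^*)}\,g^*\Big\|_\infty\le c\,(1-\theta^2)^{m/2}\|g\|_\infty.$$

*In particular, $g^*$ is the only bounded normalized solution of the Fredholm system. The scheme (3.5) converges uniformly to $g^*$ at this rate from any bounded $g^{(0)}$ with $\sigma(g^{(0)})\ne0$, provided no denominator vanishes. These conditions hold if $g^{(0)}\in\mathcal X$ is nonzero with nonnegative coefficients.*

*Proof.* Write $\mathcal T=\mathcal V+\mathcal C$, where $\mathcal V$ is the first integral in (3.4). By (3.1), $\omega_j(t,\cdot)$ has nonnegative coefficients. The integral $\int_0^\infty D_j\omega_j(t,\mathbf 1)\,dt$ is the probability that, from $(j,0)$, the next spike comes from $j$ again. By (b) and (c), $\|\mathcal V\|_\infty\le1-\theta$.

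In $\mathcal Cg$, the variable $s_i$ appears only in the kernel. Moreover, (3.2) and $\|\varphi\|\le2B$ give

$$\int_0^\infty\|(D_i+\varphi)\omega_i(t,\cdot)\|\,dt\le1+2B\,\mathbb E_0T.$$

Hence $\mathcal C$ maps bounded functions boundedly into $\mathcal X$.

Adding the two equations (3.4) at $s=\mathbf 1$, where $\varphi$ vanishes, gives $\sigma(\mathcal Tg)=\sigma(g)$. Therefore $\sigma(\mathcal C\mathcal V^lg)=\sigma(\mathcal V^lg)-\sigma(\mathcal V^{l+1}g)$. Now apply (3.3) to each term of the sum in

$$\mathcal T^mg=\mathcal V^mg+\sum_{l<m}\mathcal T^{m-1-l}\,\mathcal C\mathcal V^lg.$$

The multiples of $g^*$ telescope to $\big(\sigma(g)-\sigma(\mathcal V^mg)\big)g^*/\sigma(g^*)$. The remaining error is at most a constant times

$$\|g\|_\infty\sum_{l\le m}(1-\theta^2)^{(m-l)/2}(1-\theta)^l.$$

Since $1-\theta<(1-\theta^2)^{1/2}$, the estimate follows, and uniqueness with it.

By induction, $g^{(m+1)}=\mathcal T^{m+1}g^{(0)}/\mathcal N(\mathcal T^mg^{(0)})$. The denominator tends to $\sigma(g^{(0)})/\sigma(g^*)\ne0$, which gives the convergence of the scheme. The last claim holds because $\Pi$ is stochastic and $\mathcal N$ is positive on nonzero elements with nonnegative coefficients. ∎

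## 4. The cluster-transfer function

In this section, we study the rates $F_i$ as functions of the input rates. Section 4.1 treats regularity and computation. Section 4.2 proves monotonicity for homogeneous clusters, and Section 4.3 constructs clusters for which it fails.

### 4.1. Regularity and finite-dimensional approximation

Let $T_0$ be the hitting time of $0$, and put $V_i(n)=\mathbb E_n\big[N_i(0,T_0]-F_iT_0\big]$. By Lemma 2.2, reaching $0$ takes at most $q\theta^{-q}$ events on average. Hence $F_i\le B(1+q\theta^{-q})$, and $V_i$ is bounded in terms of $q$ and $\theta$ only. First-step analysis at $n\ne0$, and the renewal-reward formula at $n=0$, give the Poisson equation

$$\mathcal AV_i+\ell_i=F_i,\qquad V_i(0)=0.\tag{4.1}$$

By optional stopping, $V_i$ is its only bounded solution. All of this also applies to the capped chains, with the same bound.

Let $\mathcal A'$ be the generator obtained by capping or by changing the input rates, and let $\pi'$ be its stationary law. Since $\pi'(\mathcal A'V_i)=0$, we have

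$$\pi'(\ell_i)-F_i=\pi'\big((\mathcal A'-\mathcal A)V_i\big).\tag{4.2}$$

**Lemma 4.1.** *With $J_kf(n)=\mathbb Ef(n+\xi^k)$, we have $\partial F_i/\partial\beta_k=\pi(J_kV_i-V_i)$. The rates and these derivatives are jointly continuous in all the parameters. Moreover,*

$$F_i^2\le\frac{b_i}{\tau_i}+r_iF_i+\sum_{j\in C}\mu_{ij}F_j+\sum_k\mu_{ik}\beta_k.\tag{4.3}$$

*Proof.* By Scheffé's lemma, the law of any fixed number of events is continuous in total variation. The tail bound of Lemma 2.2 is locally uniform in the parameters. The regeneration formulas then show that $\pi\in\ell^1$, $F_i$, and each $V_i(n)$ are continuous. As $V_i$ is locally uniformly bounded, $\pi(J_kV_i-V_i)$ is continuous too. The derivative formula follows from (4.2), with $\mathcal A'-\mathcal A=\sum_k(\beta_k'-\beta_k)(J_k-1)$.

Finally, $\pi(\mathcal An_i)=0$ reads

$$\pi(\ell_i^2)=\frac{b_i-r_i}{\tau_i}+r_iF_i+\sum_{j\in C}\mu_{ij}F_j+\sum_k\mu_{ik}\beta_k,$$

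and Jensen's inequality gives (4.3). ∎

The law $\pi_\nu$ solves the linear system $\pi_\nu\mathcal A_\nu=0$, which has $(\nu+1)^q$ unknowns and explicit coefficients.

**Proposition 4.2.** *For every $z>1$, we have $\pi_\nu(\ell_i)=F_i+O(z^{-\nu})$.*

*Proof.* By (4.2), the error is at most $2\|V_i\|_\infty$ times the stationary rate of events at which the cap acts. Before capping, such an event produces more than $\nu$ tokens in total. By Markov's inequality, its rate is at most a constant times $z^{-\nu}\pi_\nu\big((1+|n|)z^{|n|}\big)$. Lemma 2.2 concludes. ∎

### 4.2. Homogeneous clusters

Call a cluster *homogeneous* if its neurons have the same parameters $\tau,b,r$, and all its internal weights $\mu_{ij}$, $i\ne j$, are equal. Call its input *exchangeable* if the measure $\sum_k\beta_k\delta_{(\mu_{1k},\dots,\mu_{qk})}$ is invariant under permutations of the coordinates.

**Lemma 4.3.** *For a homogeneous cluster with exchangeable input, the total rate $F=\sum_iF_i$ satisfies*

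$$\frac{\partial F}{\partial\beta_k}\ge0\quad\text{for all }k,\qquad\sum_k\beta_k\frac{\partial F}{\partial\beta_k}<F.$$

*Proof.* We first work with the capped chain. Write

$$\mathcal A_\nu=\sum_\alpha c_\alpha(J_\alpha-1)+\sum_j\ell_j(S_j-1).$$

Here $J_\alpha$ is the transition operator of a baseline or source arrival, $c_\alpha$ is its rate, and $S_j$ is the transition operator of a spike of $j$. Let $\mathcal K$ be the set of symmetric nondecreasing functions $f$ such that $f\le1+S_jf$ for all $j$. Choose $\eta>0$ with $\eta(B+q\nu/\tau)<1$. For $x\in[0,r+\nu/\tau]^q$, put

$$U_xf=\Big(1-\eta\sum_\alpha c_\alpha-\eta\sum_jx_j\Big)f+\eta\sum_\alpha c_\alpha J_\alpha f+\eta\sum_jx_j(1+S_jf),$$

and let $Uf(n)=U_{\ell(n)}f(n)$. The weights are nonnegative and sum to one. We show that $U$ preserves $\mathcal K$.

Let $f\in\mathcal K$. Symmetry of $Uf$ follows from the assumptions. The quantity $U_xf(n)$ is nondecreasing in $n$. It is also nondecreasing in $x$, because $f\le1+S_jf$. Hence $Uf$ is nondecreasing.

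For the last property, we use the relations

$$S_iJ_\alpha f\ge J_\alpha S_if,\qquad S_iS_jf=S_jS_if.$$

The first holds because an arrival after a spike leaves at least as many tokens as the same arrival before it. The second holds because the two spike orders give states whose laws differ by the transposition of $i$ and $j$. It follows that $1+S_iJ_\alpha f\ge J_\alpha f$ and $1+S_iS_jf\ge S_jf$.

Fix $n$ and $i$, and let $x$ be $\ell(n)$ with its $i$th coordinate set to zero. After a spike of $i$ we have $\ell\ge x$. Therefore, at the point $n$,

$$1+S_iUf\ge1+S_iU_xf\ge\Big(1-\eta\sum_\alpha c_\alpha-\eta\sum_{j\ne i}\ell_j\Big)(1+S_if)+\eta\sum_\alpha c_\alpha J_\alpha f+\eta\sum_{j\ne i}\ell_j(1+S_jf).$$

In the first term, keep the part of weight $\eta\ell_i$ and bound $1+S_if$ below by $f$ in the rest. The result is $Uf(n)$. Thus $Uf\in\mathcal K$.

The matrix $1+\eta\mathcal A_\nu$ is stochastic and aperiodic, with a single recurrent class. Hence $U^m0-(U^m0)(0)$ converges to the solution of the capped Poisson equation with reward $\sum_j\ell_j$. That solution therefore lies in $\mathcal K$. These solutions are bounded uniformly in $\nu$. By Proposition 4.2, any pointwise limit along a subsequence solves the uncapped equation, and so equals $V=\sum_iV_i$. Thus $V$ is symmetric and nondecreasing, and $V\le1+S_jV$, where the operators are now uncapped.

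By (4.1),

$$F-\sum_k\beta_k(J_kV-V)(n)=(b-r)\sum_j\big(V(n+e_j)-V(n)\big)+\sum_j\ell_j(n)(1+S_jV-V)(n)\ge0.$$

At $n=0$, the middle expression is at least $q(b-r)V(e_1)+qr$. Comparing the Poisson equations at $e_1$ and at $0$, and using monotonicity, gives $(B+1/\tau)V(e_1)\ge1/\tau$. The inequality above is therefore strict at $0$. Average it under $\pi$ and use Lemma 4.1 to obtain the second claim. The first follows from $J_kV\ge V$. ∎

### 4.3. Relays and gates

A single neuron with $r=b$ spikes as a renewal process. By (3.1), its rate is

$$\Big(\int_0^\infty e^{-\int_0^t\chi}\,dt\Big)^{-1},\qquad\chi(t)=b+\sum_k\beta_k\Big(1-e^{-\mu_k\tau(1-e^{-t/\tau})}\Big).\tag{4.4}$$

A *relay* is such a neuron with $b=\tau=\delta$ and $\mu_k=-\delta^{-1}\log(1-p_k)$, where $0<p_k<1$. As $\delta\to0$, its rate tends to $\sum_kp_k\beta_k$, uniformly on compact sets of positive input rates. Several sources with identical outgoing weights act as one source with the sum of their rates. In the RMF equations, banks of relays can thus approximate any positive linear combination of rates.

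A *gate* is a cluster made of $d$ storage neurons and one readout neuron, all with $b=r=\delta$ and $\tau=1/\delta$. Its nonzero weights are the following:

- a *drive* source, of rate $a/\delta$, has weight $\delta$ on each storage neuron;
- a *flush* source, of rate $\rho$, has weight $\delta^{-4}$ on each storage neuron;
- each storage neuron has weight $\delta^{-2}$ on the readout.

Define

$$G(a,\rho)=\frac1{\int_0^\infty e^{-\rho t-at^2/2}\,dt}-\rho=a\,\frac{\int_0^\infty te^{-\rho t-at^2/2}\,dt}{\int_0^\infty e^{-\rho t-at^2/2}\,dt}.\tag{4.5}$$

**Lemma 4.4.** *For fixed $d$, as $\delta\to0$, the readout rate tends to $\Psi_d(a,\rho)=\rho+d\,G(a,\rho)$, uniformly on compact subsets of $(0,\infty)^2$.*

*Proof.* All estimates below are uniform on such a compact set. Each storage neuron receives only Poisson inputs, and its function $\chi(t)$ tends to $\rho+at$. By (4.4) and dominated convergence, its rate tends to $\rho+G$.

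In the stationary token chain, label tokens by their origin and give them exponential clocks, as in Appendix A. A *trigger* is either a flush arrival or a storage spike not caused by a flush token. Triggers have intensity $z=\rho+\sum_{i\le d}(\delta+y_i)$, where $y_i$ is $\delta$ times the number of drive tokens at storage neuron $i$. Rate conservation gives $\mathbb E[y_i\ell_i]=a$. Hence $\mathbb Ey_i^2\le a$ and $\mathbb Ez^2=O(1)$.

Only drive arrivals increase $z$, and they do so at mean speed $da$. The rate of triggers followed by another within time $\delta$ is thus at most $\mathbb E[z(\delta z+da\delta^2)]=O(\delta)$. The rate of those preceded by another within time $\delta$ is the same. Call the remaining triggers *isolated*.

Attribute each storage spike to its trigger. Attribute each nonspontaneous readout spike to the trigger from which its ringing token descends. A batch of tokens causes at most one spike, so each trigger accounts for at most $2d$ spikes.

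At each trigger, draw in advance all the batches it can produce, with their clocks. Call the trigger *prompt* if the first-ring delays of its storage batches are below $\delta^3$, and those of its readout batches lie in $(\delta^3,\delta/2)$. For a synapse of weight $\mu$, the first-ring delay exceeds $t$ with probability $\exp(-\mu(1-e^{-\delta t})/\delta)$. Hence a trigger is prompt with probability $1-O(\delta)$, given the past. All the spikes of a prompt trigger at time $t$ lie in its *window* $[t,t+\delta)$.

Spontaneous readout spikes and spikes of nonprompt triggers have total rate $O(\delta)$. The windows of isolated triggers are disjoint. So, apart from triggers of total rate $O(\delta)$, every trigger is isolated and prompt, and its window contains only its own spikes.

If such a trigger is a storage spike, it causes exactly one readout spike. If it is a flush, all $d$ storage neurons spike before $t+\delta^3$. The readout spikes after that time and erases all $d$ batches, so it again spikes exactly once.

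Consequently the readout rate is $\mathbb Ez+O(\delta)$, and each storage neuron has flush-caused spikes at rate $\rho+O(\delta)$. The first paragraph then gives $\mathbb Ez\to\rho+dG$. ∎

## 5. Cluster-replica mean-field versions of LGL networks

In this section, we state the consistency equations and prove that they have a solution (Section 5.1). We then give a class of networks for which it is unique (Section 5.2) and an example where it is not (Section 5.3).

### 5.1. Consistency equations

Partition an LGL network of $K$ neurons into clusters. For $\beta\in[0,\infty)^K$, let $\Phi_i(\beta)$ be the stationary rate of neuron $i$ when each neuron $k$ outside its cluster is replaced by a source of rate $\beta_k$. The consistency equations are

$$\beta=\Phi(\beta).\tag{5.1}$$

For clusters of size at most two, these are the pair-partition equations of [4, Section 5.2].

**Proposition 5.1.** *For every network and every partition, (5.1) has a solution.*

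*Proof.* Put $c_0=\max_ib_i/\tau_i$ and $c_1=\max_i(r_i+\sum_j\mu_{ij})$. Let $M_0$ be the positive root of $x^2=c_0+c_1x$. Applying (4.3) to the largest coordinate of $\Phi(\beta)$ gives

$$\|\Phi(\beta)\|_\infty\le\max\Big(M_0,\sqrt{c_0+c_1\|\beta\|_\infty}\Big).\tag{5.2}$$

The continuous map $\Phi$ thus preserves $[0,M_0]^K$, and Brouwer's theorem applies. ∎

### 5.2. Uniqueness near homogeneous networks

**Theorem 5.2.** *Suppose that every cluster $C$ is homogeneous and that, for each $k\notin C$, the weight $\mu_{ik}$ is the same for all $i\in C$. Then (5.1) has exactly one solution, and the iterates of $\Phi$ converge to it geometrically from every starting point. The same holds for all networks with this partition and sufficiently close parameters.*

*Proof.* Choose $M>M_0$. Choose $m>0$ strictly below every coordinate of $\Phi$ on $[0,M]^K$. For every $\beta$, each cluster has exchangeable input, and $\Phi_i$ is the total rate of its cluster divided by the cluster size. Lemma 4.3 and compactness give

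$$\max_{\beta\in[m,M]^K}\ \max_i\ \sum_k\Big|\frac{\partial\log\Phi_i}{\partial\log\beta_k}\Big|<1.$$

By Lemma 4.1, this inequality and the conditions on $m$ and $M$ persist under small changes of the parameters. Whenever they hold, $\Phi$ is a contraction of $[m,M]^K$ for the metric $\max_k|\log(\beta_k/\beta_k')|$. By (5.2), every orbit enters this cube. ∎

The weights in Theorem 5.2 may be arbitrarily large. Lemma 4.3 also covers the ring of [4, Section 5.3], for finite $\tau$. There, a homogeneous pair receives two private inputs of equal weight and equal rate $\beta$. The ratio of output rate to $\beta$ is strictly decreasing, so the symmetric all-pair equation has exactly one solution.

### 5.3. Multiple solutions and universality

**Theorem 5.3.**

1. *There is an excitatory LGL network, partitioned into singletons and two clusters of 27 neurons, for which (5.1) has at least three solutions.*
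2. *Let $\Omega\subset(0,\infty)^p$ be compact and let $f:\Omega\to(0,\infty)$ be continuous. Then $f$ is a uniform limit of output rates of feedforward cluster-RMF networks driven by $p$ sources with rates $\beta\in\Omega$. The cluster sizes may grow with the accuracy.*

*Proof.* (1) Put $\Psi=\Psi_{26}$ and $\psi=\Psi(1,2)>2$. Take two gates with $d=26$, and write their readout rates as $\psi X$ and $\psi Y$. Connect the readouts to the gates through banks of relays, so that the first gate has $(a,\rho)\approx(X,2Y)$ and the second has $(a,\rho)\approx(Y,2X)$.

In (5.1), all other rates are determined by $(X,Y)$. Solutions thus correspond to fixed points of a continuous planar map. Choose the gates first and the relays second. By Lemma 4.4, this map can be made arbitrarily close, on any compact subset of $(0,\infty)^2$, to

$$\Theta(X,Y)=\psi^{-1}\big(\Psi(X,2Y),\,\Psi(Y,2X)\big).$$

Comparing both expressions in (4.5) with their value at $\rho=0$ gives $\sqrt a/2\le\Psi(a,\rho)\le\rho+26\sqrt a$. For small $m$ and large $M$, the map $\Theta$ therefore sends $[m,M]^2$ into its interior. Its fixed-point index on this square is $1$.

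The scaling $\Psi(c^2a,c\rho)=c\Psi(a,\rho)$ gives $2a\Psi_a+\rho\Psi_\rho=\Psi$, where subscripts denote partial derivatives. Since $\Psi_a>0$, we obtain $a\Psi_a+\rho\Psi_\rho<\Psi$. Hence $\Psi(X,2X)/X$ is strictly decreasing, and $(1,1)$ is the only fixed point on the diagonal. The eigenvalues of $\Theta'(1,1)$ are $(\Psi_a\pm2\Psi_\rho)/\psi$, and the one with the plus sign is below $1$.

At $(a,\rho)=(1,2)$, (4.5) gives $G_\rho=G(G+2)-1$, and scaling gives $G_a=G/2-G_\rho$. Therefore

$$\Psi_a-2\Psi_\rho-\psi=74-169\,G-78\,G^2.\tag{5.3}$$

To bound $G$, let $I_l=\int_0^\infty t^le^{-2t-t^2/2}\,dt$ and $x_l=I_l/I_{l-1}$, so that $G=x_1$. Integration by parts gives $x_l=l/(2+x_{l+1})$. Starting from $x_9<9/2$, eight steps of this recursion give

$$G<\frac{19369}{51870}<0.37342.$$

The right side of (5.3) thus exceeds $0.015$. The second eigenvalue is above $1$, so $(1,1)$ is an isolated fixed point of index $-1$.

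Remove the diagonal and a small closed disc around $(1,1)$ from the open square. Two regions remain, with no fixed point on their boundaries. Their indices sum to $2$ and are equal by symmetry. The disc and these two regions thus all have nonzero index. Indices are stable under uniform approximation, so each of the three sets contains a solution of (5.1).

(2) Let $\mathcal F$ be the set of positive continuous functions on $\Omega$ that can be approximated as stated. It is closed under uniform limits that are positive. It contains the positive constants, which are rates of isolated neurons. Using relays, it contains the coordinates and is closed under positive linear combinations.

Let $f_1,f_2\in\mathcal F$ and $\eta>0$. By Lemma 4.4, $\Psi_d(\eta f_1/d,\eta f_2)\in\mathcal F$. By (4.5), $G(a,\rho)/a\to1/\rho$ as $a\to0$, locally uniformly in $\rho>0$. Letting $d\to\infty$ gives $\eta f_2+f_1/f_2\in\mathcal F$, and letting $\eta\to0$ gives $f_1/f_2\in\mathcal F$.

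So $\mathcal F$ is closed under quotients, and hence under products. It contains $t_k=\beta_k/(1+\beta_k)$ and $1-t_k=1/(1+\beta_k)$. It therefore contains all Bernstein polynomials in $t$ with positive coefficients. Extend $f$, as a function of $t$, to a positive continuous function on $[0,1]^p$. Its Bernstein polynomials converge to it uniformly, so $f\in\mathcal F$. ∎

## Appendix A. Probabilistic interpretation

*Proof of Lemma 2.3.* Realize the token chain by giving each token at neuron $i$ an independent exponential clock of mean $\tau_i$. The neuron spikes when one of its clocks rings, or spontaneously at rate $r_i$. It then discards its tokens, and its stream of baseline arrivals restarts independently. Given $\lambda(0)$, let the $n_i(0)$ be independent Poisson variables of means $\tau_i(\lambda_i(0)-r_i)$.

The ring times of a Poisson batch of mean $\tau_i\mu$, delivered at time $t_0$, form a Poisson process of intensity $\mu e^{-(t-t_0)/\tau_i}$. Those of a baseline stream started at $t_0$ have intensity $(b_i-r_i)(1-e^{-(t-t_0)/\tau_i})$. In both cases, the number of tokens born by time $t$ and ringing after $t$ is Poisson, with mean $\tau_i$ times the intensity. It is independent of the rings before $t$.

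Define $\lambda_i(t)-r_i$ as the sum of these intensities over the current stream and the batches not yet discarded. Then $\lambda$ satisfies (2.1). Let $\mathcal G_t$ be generated by $\lambda(0)$ and the spikes of all neurons and sources up to time $t$. About the current batches and streams, $\mathcal G_t$ reveals only their starting times and that they have not rung. Given $\mathcal G_t$, the $n_i(t)$ are therefore independent Poisson variables of means $\tau_i(\lambda_i(t)-r_i)$.

Projecting the intensity $\ell_i(n(t^-))$ on this filtration shows that $N_i$ has intensity $\lambda_i(t^-)$. So $\lambda$ is the LGL process, and

$$\mathbb E\,s^{n(t)}=\mathbb E\,e^{u\cdot(\lambda(t)-r)},\qquad s\in[0,1]^q.\tag{A.1}$$

The values of a Laplace transform on a box determine the law. Since $n(t)$ converges in law to $\pi$, the variables $\lambda(t)$ are tight. By (A.1), they converge to the unique law whose Poisson mixture is $\pi$. If $\lambda(0)$ has that law, then $n$ is stationary, and so is $\lambda$ by (A.1). This proves existence and uniqueness. Lemma 2.2 extends the stationary identity (A.1) to all real $u$, and taking means gives $F_i=\pi(\ell_i)$. ∎

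## Appendix B. Identification of the pair kernels

We use the notation of [4, Section 3.4], where $k_i(z)=\exp(\tau_ir_i(e^{z/\tau_i}-1))$. The operator of [4, Lemma 3.4] is

$$\mathcal L_ih(z)=h_j(0)k_i(z)-\int_{-\infty}^zQ_{ij}(z,y)h_i(y)\,dy-\int_{-\infty}^0R_{ij}(z,y)h_j(y)\,dy.$$

Its kernels are $Q_{ij}=(\partial_z-f_{ij}(z,0))K_{ij}$ and $R_{ij}=(\partial_z-f_{ij}(z,0))M_{ij}$. In our variables, $f_{ij}=-\varphi-r_1(1-s_1)-r_2(1-s_2)$. At $s_i=e^{z/\tau_i}$ and $s_j=1$, the definitions of $K_{ij}$ and $M_{ij}$ become

$$K_{ij}(z,z-t)=\frac{k_i(z)}{k_i(z-t)}\,\omega_j(t,s),\qquad M_{ij}(z,-t)=\frac{k_i(z)}{k_j(-t)}\,\omega_i(t,s).$$

Using $\partial_t\omega_j=-(D_1+D_2+\varphi)\omega_j$, we obtain

$$Q_{ij}(z,z-t)=-\frac{k_i(z)}{k_i(z-t)}\,D_j\omega_j,\qquad R_{ij}(z,-t)=\frac{k_i(z)}{k_j(-t)}\,(D_i+\varphi)\omega_i.$$

The substitution $h_i(z)=k_i(z)g_j(e^{z/\tau_i})$ therefore turns $\mathcal L$ into (3.4), and the normalization functional of [4] into $\mathcal N$. Since $e^{-\tau_ir_i}\le k_i\le1$ on $(-\infty,0]$, it preserves boundedness and uniform convergence.
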